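# How Much Can Larger Duels Help under a Linear Stochastic Transitivity Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear stochastic transitivity (LST) model decides a duel by adding independent perturbations with distribution $G$ to two utilities. Duels reveal only the comparison function $F$, the law of the difference of two perturbations, and many $G$ can share one $F$. We ask what $F$ implies about the regret saved by observing the winner among up to $m$ arms. We show that the minimax regret with linear contexts is of exact order $d\sqrt{T\log T}/H_m(G)$ for an explicit index $H_m$. Our main inequality bounds this index by the characteristic function $\varphi_F$ alone:
$$H_m(G)\le \frac{5}{2\pi}\int_{\mathbb R}\log\big(1+m^2\varphi_F(t)\big)\,dt .$$
For every totally positive comparison function except the Gaussian one, a single $G$ attains this bound, up to a constant and a polynomial change of $m$. In particular, if duels follow the Bradley–Terry–Luce model exactly, the largest possible gain from $m$ arms is a factor of order $\log^2 m$. The usual Plackett–Luce extension gains only a constant.

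## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among arms and must learn their quality from the feedback on its own choices. Contextual bandits attach feature vectors to the arms. Dueling bandits replace numerical rewards by the outcome of a comparison between two arms.

Bengs, Saha and Hüllermeier (2022) combine both extensions by means of LST models. They describe such a model in two ways, by a perturbation distribution $G$ and by a comparison function $F$, and they observe that their guarantees need only $F$. Indeed, no pairwise experiment can distinguish two perturbation distributions with the same comparison function.

This changes once more than two arms are compared. Suppose that a platform knows $F$ from past duels and considers showing $m$ options at a time. For the Bradley–Terry–Luce (BTL) model, the standard answer is that winner feedback from larger sets does not improve the regret (Saha, 2021). That answer assumes Gumbel perturbations, which duels cannot confirm. We therefore ask:

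> *Among all perturbation distributions with a given comparison function, how large can the gain from larger duels be?*

### Our Contributions

**(1). The exact order of the regret:** The minimax regret is $\Theta(d\sqrt{T\log T}/H_m(G))$ as $T\to\infty$, with universal constants. The logarithms must match here, because the gains in question can themselves be logarithmic.

**(2). A limit set by the comparison function:** We bound $H_m(G)$ by a logarithmic integral of $\varphi_F$. No shape or tail condition on $G$ is needed.

**(3). Perturbations that reach the limit:** We construct them for every non-Gaussian totally positive $F$, while preserving all pairwise probabilities exactly. For the three examples of Bengs et al. (2022), the largest gain is of order $\log^2m$ (BTL), $\sqrt{\log m}$ (Thurstone–Mosteller) and $m$ (exponential noise).

**Outline.** Section 2 introduces the model. Section 3 determines the regret for a given $G$, and Section 4 lets $G$ vary with $F$ fixed. Related work and open questions follow in Sections 5 and 6. The appendix contains the proofs.

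**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$, and $\mathcal B$ is the Euclidean unit ball of $\mathbb R^d$. The Fourier transform is $\hat f(t)=\int f(x)e^{itx}dx$. The symbol $\asymp$ denotes equality up to constant factors.

## 2 Linear Stochastic Transitivity

In an LST model, an arm with utility $u_i$ beats an arm with utility $u_j$ with probability $F(u_i-u_j)$. We call a distribution $G$ a *root* of $F$ if $\epsilon-\epsilon'\sim F$ for independent $\epsilon,\epsilon'\sim G$. In terms of characteristic functions, this means $|\varphi_G|^2=\varphi_F$. Throughout, $F$ has a root and satisfies the following assumption.

**(A)** $\varphi_F$ is integrable, and $\mu:=\min_{[-2,2]}F'>0$.

Integrability makes $F'$ continuous and gives every root a density $g\in L^2$.

**Larger Duels.** In a duel of size $k$, each of $k$ utilities receives an independent perturbation from $G$, and the largest perturbed utility wins. Define
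$$h_k(G)=k^2\int g(x)^2\,G(x)^{k-2}\,dx,\qquad H_m(G)=\max_{2\le k\le m}h_k(G).\tag{1}$$
The number $h_k$ measures how strongly the winning probabilities react to the utilities near a tie. Up to normalization, it also governs the offline estimation error in Vojnović and Yun (2017). Note that $h_2=4F'(0)$ is the same for all roots.

**Capacity.** We call
$$C_F(m)=\frac1{2\pi}\int_{\mathbb R}\log\big(1+m^2\varphi_F(t)\big)\,dt$$
the *capacity* of $F$, because it has the form of Shannon's formula for a Gaussian channel.

**Examples.** We call $F$ *totally positive* if $\varphi_F=e^{-\omega}$ with
$$\omega(t)=\sigma^2t^2+\sum_l\log\Big(1+\frac{t^2}{a_l^2}\Big),\qquad a_l>0,\qquad 0<V:=\sigma^2+\sum_l a_l^{-2}<\infty.\tag{2}$$
The corresponding densities are the symmetric Pólya frequency functions of Schoenberg (1951). They satisfy (A) and include the three standard models.

- *BTL:* $\varphi_F(t)=\pi t/\sinh(\pi t)$, so $\sigma=0$ and $a_l=l$ for $l\ge1$.
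- *Thurstone–Mosteller:* $\sigma=1$, and the sum is empty.
- *Exponential noise* with unit rate: $\sigma=0$, and there is one term, with $a_1=1$.

## 3 Contextual Bandits with Larger Duels

### 3.1 Problem Setting

An instance consists of a weight vector $\theta^*\in\mathcal B$ and context vectors $x_{t,1},\dots,x_{t,n}\in\mathcal B$ for $t\in[T]$, all fixed in advance. The learner knows $G$ and $T$. In round $t$ it observes the current contexts, fills between $2$ and $m$ slots with arms, and sees which slot wins. Arm $i$ has utility $\langle x_{t,i},\theta^*\rangle$. As in the pairwise setting, an arm may occupy several slots, and these are perturbed independently.

The regret of a round is the largest utility among all arms minus the average utility of the slots. Let $R_T^*(G,m)$ be the minimax expected cumulative regret. For $m=2$ this is the average regret of Bengs et al. (2022), and it depends on $F$ only. In this section, $G,m,d,n$ are fixed and $T\to\infty$.

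**Theorem 3.1.** *If $d\ge2$ and $n\ge2^{d-1}$, then*
$$R_T^*(G,m)\ge\Big(\frac1{72}-o(1)\Big)\frac{d\sqrt{T\log T}}{H_m(G)}.$$

### 3.2 A Matching Algorithm

It suffices to play two arms with $b$ copies each. Let $k^*$ attain the maximum in (1), and put $b=\lfloor k^*/2\rfloor$. The contest between the two groups is an LST duel. Its comparison function $F_b$ has the root $G^b$, so $F_b'$ is continuous. Since $h_{2b+1}\le\frac94h_{2b}$,
$$F_b'(0)=h_{2b}/4\ge H_m/9 .$$
Set $\eta=18/H_m$, and choose $\delta>0$ such that $F_b'\ge1/\eta$ on $[-2\delta,2\delta]$. Further, let
$$\beta=\sqrt{d\log(1+4T/d)+2\log T},\qquad \rho=2+\beta/\mu,\qquad\gamma=\eta^{-1}\sqrt{6T/\log T},$$
and let $\tilde F$ be an antiderivative of $F$.

**Algorithm 1.** Initialize $M=W=I_d$ and $\tilde\theta=0$. In round $t$:

1. Let $\hat\theta$ minimize $\sum\big(\tilde F(\langle z,\theta\rangle)-Y\langle z,\theta\rangle\big)$ over $\mathcal B$, where the sum runs over the records $(z,Y)$ of past screening rounds. Put $\Theta_t=\{\theta\in\mathcal B:\|\theta-\hat\theta\|_M\le\rho\}$.
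2. *Screening round.* If some $z=x_{t,i}-x_{t,j}$ has $\rho\|z\|_{M^{-1}}>\delta$, play the pair $(i,j)$. Record $z$ and the indicator $Y$ that $i$ wins, add $zz^\top$ to $M$, and end the round.
3. *Main round.* Otherwise, let $\mathcal C=\{j:\max_i\langle x_{t,i}-x_{t,j},\hat\theta\rangle\le\delta\}$. Let $\theta_t$ be the $\|\cdot\|_W$-projection of $\tilde\theta$ onto $\Theta_t$, and choose $i_t\in\arg\max_{i\in\mathcal C}\langle x_{t,i},\theta_t\rangle$.
4. For $j\in\mathcal C$, put $z_j=x_{t,j}-x_{t,i_t}$ and $\Delta_j=-\langle z_j,\theta_t\rangle$. Draw $j_t$ from a distribution $\pi$ on $\mathcal C$ that minimizes
$$\sum_j\pi_j\Delta_j-\gamma^{-1}\log\det Q,\qquad Q=\gamma^{-2}I_d+\sum_j\pi_jz_jz_j^\top.$$
5. Play $b$ copies of $i_t$ and $b$ copies of $j_t$. Let $Y$ indicate that the second group wins, and let $z=z_{j_t}$. Add $zz^\top$ to $W$, and then set $\tilde\theta=\theta_t-\eta\big(F_b(\langle z,\theta_t\rangle)-Y\big)W^{-1}z$.

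**Theorem 3.2.** *For all sufficiently large $T$, the expected regret of Algorithm 1 is at most $45\,d\sqrt{T\log T}/H_m(G)$ on every instance, for any number of arms.*

Under the conditions of Theorem 3.1, every limit point of $R_T^*(G,2)/R_T^*(G,m)$ is therefore within a universal factor of the *gain*
$$\Gamma_m(G)=\frac{H_m(G)}{4F'(0)} .$$

## 4 The Gain for a Given Comparison Function

### 4.1 The Capacity Bound

The index $h_m$ is driven by the top $1/m$ fraction of $G$. The comparison function gives only the modulus of $\varphi_G$, and so cannot even distinguish the upper tail from the lower one. Nevertheless, it limits the gain.

**Theorem 4.1.** *Every root $G$ of $F$ satisfies $H_m(G)\le5\,C_F(m)$ for all $m\ge2$.*

The proof predicts the density from its values further to the right by a Wiener filter. The error of this filter depends only on $\varphi_F$, and it limits how abruptly the density can rise out of a tail of small mass.

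### 4.2 Near-optimality

**Theorem 4.2.** *Let $F$ be totally positive and not Gaussian, so that the sum in (2) is not empty.*

1. *There is a root $G_-$ with $H_m(G_-)\le2a_1$ for all $m$.*
2. *There is a root $G_+$ with $H_m(G_+)\ge c\,C_F(m^c)$ for all sufficiently large $m$, where $c=1/5000$.*

Thus the same pairwise probabilities are compatible both with a bounded gain and with a gain near capacity. The root $G_+$ does not depend on $m$.

To build $G_+$, we place a sequence of small bumps with very steep right edges in the upper tail of a known root. This changes the comparison function. A second step restores it exactly, while changing the density at every point by at most a factor of two.

**Corollary 4.3.** *As $m\to\infty$, the extreme gains over all roots are as follows. In each entry, one root attains the stated order for all large $m$.*

| Model | $C_F(m)$ | Smallest $\Gamma_m$ | Largest $\Gamma_m$ |
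|---|---|---|---|
| BTL | $\asymp\log^2m$ | $1$ | $\asymp\log^2m$ |
| Exponential noise | $\sqrt{1+m^2}-1$ | $1$ | $\asymp m$ |
| Thurstone–Mosteller | $\asymp\log^{3/2}m$ | $\asymp\sqrt{\log m}$ | $\asymp\sqrt{\log m}$ |
| Gaussian plus exponential noise | $\asymp\log^{3/2}m$ | $\asymp1$ | $\asymp\log^{3/2}m$ |

For BTL, the obvious alternative to the Gumbel distribution is its mirror image. Its gain is of order $\log m$, so it misses the optimum by a logarithmic factor.

The Thurstone–Mosteller model is a true exception, because its root is unique up to a shift. The last row shows that the exception disappears once an independent exponential term of any positive scale is added to the perturbation.

The constants in Theorem 4.2 are large. The theorem identifies what pairwise probabilities can rule out, and we do not propose $G_+$ as a model of real users.

## 5 Related Work

Yellott (1977) showed that BTL probabilities for pairs do not force Gumbel perturbations, whereas Luce's probabilities for triples do. This non-uniqueness is an instance of phase retrieval, in which multiplying a Fourier transform by a unimodular factor is the classical source of ambiguity (Akutowicz, 1956). Our construction uses such a factor, and must also keep the density positive and preserve its far tail.

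Vojnović and Yun (2017) determine how the offline estimation error depends on the size of the comparison sets for a *given* $G$. They find marginal gains for some distributions and polynomial gains for others. Saha and Gopalan (2020) study best-item identification, also for a given random utility model. We know of no earlier work that bounds or maximizes the gain over all roots of a given $F$.

For pairwise contextual duels, Li, Zhao and Gu (2024) obtain regret $\tilde O(d\sqrt T)$, which matches the lower bound $\Omega(d\sqrt T)$ up to logarithms. Ben Yahmed, Abeille and Calauzènes (2026) obtain, for BTL, a leading term that depends only on the slope at zero. Theorems 3.1 and 3.2 close the logarithmic gap for large $T$, and they cover every $G$ and $m$.

Several of our tools are known:

- The growing contexts in Theorem 3.1 follow an idea of Li, Wang and Zhou (2019) for numerical rewards.
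- Algorithm 1 combines replication of two arms (Saha and Gopalan, 2018), the log-determinant barrier (Foster et al., 2020), online Newton steps (Hazan, Agarwal and Kale, 2007) and an adaptive warm-up (cf. Faury et al., 2022).
- The filtering formula behind Theorem 4.1 is due to Yovits and Jackson (1955). We prove the inequality that we need.
- The steep edges in Theorem 4.2 imitate the endpoint behavior of Chebyshev polynomials.

## 6 Conclusion and Future Work

In general, the comparison function does not determine whether larger duels help. It does limit the gain through its capacity, and this limit gives the exact order for the BTL and exponential noise models.

It remains open whether $m^c$ in Theorem 4.2 can always be replaced by $m$, and which comparison functions outside the totally positive class reach their capacity. Our regret bounds are asymptotic in $T$, and the lower bound uses exponentially many arms. Short horizons, few arms and ranking feedback are natural next steps.

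## A List of Symbols

| Symbol | Meaning |
|---|---|
| $F,\ \varphi_F,\ C_F$ | comparison function, its characteristic function, its capacity |
| $G,\ g$ | a root of $F$ and its density |
| $h_k,\ H_m,\ \Gamma_m$ | the indices in (1) and the gain |
| $\omega,\ \sigma,\ a_l,\ V$ | exponent and parameters in (2) |

Symbols introduced in a section below are local to that section.

## B Lower Bound: Proof of Theorem 3.1

**Information in one round.** Let $P_j(u)$ be the probability that slot $j$ wins under utilities $u\in\mathbb R^k$. For $l\ne j$, Fubini's theorem gives
$$\frac{\partial P_j}{\partial u_l}=-\int g(x-u_j)\,g(x-u_l)\prod_{i\ne j,l}G(x-u_i)\,dx .$$
The right side is continuous in $u$, because translation is continuous in $L^2$ and $G$ is uniformly continuous. The remaining derivatives follow from $\sum_jP_j=1$.

So $P$ is $C^1$, and its Jacobian at $0$ is $\frac{h_k}k(I_k-\frac1k\mathbf 1\mathbf 1^\top)$. Also $P_j(0)=1/k$. For all $k\le m$ and all $u,u'$ close enough to $0$, it follows that
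$$\mathrm{KL}\big(P(u)\,\|\,P(u')\big)\le\sum_j\frac{(P_j(u)-P_j(u'))^2}{P_j(u')}\le2H_m^2\|u-u'\|_\infty^2 .\tag{3}$$

**Instances.** Put $D=d-1$, $J=\lfloor\frac14\log T\rfloor$, $N=\lfloor T/J\rfloor$ and $a=1/(6H_m\sqrt N)$. For $\xi_1,\dots,\xi_J\in\{\pm1\}^D$, let
$$\vartheta_j=D^{-1/2}\sum_{l\le j}4^{-l}\xi_l,\qquad\theta^*=(\vartheta_J,\tfrac12).$$
Then $\|\vartheta_j\|\le1/3$, so $\theta^*\in\mathcal B$.

Use $J$ phases of $N$ rounds, with zero contexts in any remaining rounds. In phase $j$ the contexts are
$$x_v=a\sqrt D\,4^j\,\big(v,\,-2\langle v,\vartheta_{j-1}\rangle\big),\qquad v\in\{\pm1\}^D,$$
with duplicates if $n>2^D$. Since $4^J\le T^{0.35}$, they lie in $\mathcal B$ for large $T$. Their utilities are
$$\langle x_v,\theta^*\rangle=a\sum_{i=1}^Dv_i\sum_{l\ge j}4^{j-l}\xi_{l,i}.$$
The inner sum has sign $\xi_{j,i}$ and modulus in $[2/3,4/3]$. Hence each coordinate with $v_i\ne\xi_{j,i}$ costs at least $4a/3$. All utilities tend to $0$ uniformly, so (3) applies for large $T$.

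**Testing.** Flip one sign $\xi_{j,i}$. The contexts of the phases $l\le j$ do not change, and their utilities change by $\pm2a4^{l-j}$. By (3) and the chain rule, the divergence between the two laws of the history up to the end of phase $j$ is at most
$$8NH_m^2a^2\sum_{l\le j}16^{l-j}\le\tfrac14 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Consider the fraction of slots with $v_i=-1$, averaged over the rounds of phase $j$. This statistic lies in $[0,1]$. It is the error frequency in coordinate $i$ if $\xi_{j,i}=1$, and one minus the error frequency otherwise. The two expected error frequencies therefore sum to at least $1/2$.

Averaging over uniform signs, the expected regret is at least
$$JDN\cdot\frac{4a}3\cdot\frac14=\frac{JD\sqrt N}{18H_m}.$$
The claim follows from $D\ge d/2$ and $J\sqrt N=(\frac12+o(1))\sqrt{T\log T}$. ∎

## C Upper Bound: Proof of Theorem 3.2

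**Screening rounds.** We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $z_s$ be predictable vectors, let $\zeta_s$ be conditionally centered 1-sub-Gaussian variables, and let $M_t=I_d+\sum_{s\le t}z_sz_s^\top$. Then, with probability at least $1-1/T$,
$$\Big\|\sum_{s\le t}\zeta_sz_s\Big\|^2_{M_t^{-1}}\le\log\det M_t+2\log T\quad\text{for all }t.$$
Apply this to the screening records with $\zeta=Y-F(\langle z,\theta^*\rangle)$. The right side is at most $\beta^2$. On this event, the first-order condition for $\hat\theta$ and (A) give
$$\mu\big(\|\hat\theta-\theta^*\|_M^2-4\big)\le\sum\big(F(\langle z,\hat\theta\rangle)-F(\langle z,\theta^*\rangle)\big)\langle z,\hat\theta-\theta^*\rangle\le\beta\|\hat\theta-\theta^*\|_M .$$
Thus $\theta^*\in\Theta_t$ for all $t$. The complementary event adds at most $2$ to the expected regret.

Each screening round multiplies $\det M$ by at least $1+\delta^2/\rho^2$, and $\det M\le(1+4T/d)^d$. So there are only $O(\log^2T)$ screening rounds.

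**Estimation in main rounds.** Call a main round $t$ *good* if $\theta^*\in\Theta_s$ for all $s\le t$. This is decided before $j_t$ is drawn. In a good round, $\mathcal C$ contains the best arm, and $|\langle z_j,\theta\rangle|\le2\delta$ for all $j\in\mathcal C$ and $\theta\in\Theta_t$.

Let $e_t=\langle z,\theta_t-\theta^*\rangle$ with $z=z_{j_t}$. In a good round, the projection does not increase the $\|\cdot\|_W$-distance to $\theta^*$. Hence $\|\tilde\theta-\theta^*\|_W^2$ increases by at most
$$e_t^2-2\eta e_t\big(F_b(\langle z,\theta_t\rangle)-Y\big)+\eta^2\|z\|_{W^{-1}}^2,$$
where $W$ is the updated matrix. Given the past and $j_t$, the second summand has expectation at most $-2e_t^2$, by the choice of $\delta$. Moreover, $\|z\|^2_{W^{-1}}$ is at most the increment of $\log\det W$.

The good rounds form an initial segment of the main rounds, so summation gives
$$\mathbb E\sum_{t\text{ good}}e_t^2\le1+\eta^2d\log(1+4T/d).\tag{4}$$

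**Regret in good rounds.** The optimality of $\pi$ and the bound $\mathbb E_\pi\|z\|^2_{Q^{-1}}\le d$ imply
$$\Delta_j-\gamma^{-1}\|z_j\|_{Q^{-1}}^2\ge\mathbb E_\pi\Delta-d/\gamma\qquad(j\in\mathcal C).$$
Taking $j=i_t$ gives $\mathbb E_\pi\Delta\le d/\gamma$. Taking $j$ to be the best arm, and using $\mathbb E_\pi\Delta\ge0$, bounds the regret of $i_t$:
$$\langle z_j,\theta^*\rangle\le-\Delta_j+\frac{\|z_j\|^2_{Q^{-1}}}\gamma+\frac\gamma4\|\theta_t-\theta^*\|_Q^2\le\frac{d+1}\gamma+\frac\gamma4\mathbb E_\pi e_t^2 .$$
The expected regret of $j_t$ exceeds that of $i_t$ by $\mathbb E_\pi[\Delta+e_t]$. This excess obeys the same bound, since $e_t\le1/\gamma+\gamma e_t^2/4$. A good round therefore has expected regret at most $3d/\gamma+\frac\gamma2\mathbb E_\pi e_t^2$.

By (4), the total expected regret is at most $(\sqrt6+o(1))\,\eta d\sqrt{T\log T}$, uniformly over instances. Finally, $18\sqrt6<45$. ∎

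## D Capacity Bound: Proof of Theorem 4.1

Fix $2\le k\le m$, and put $\ell=\log(1+k^2\varphi_F)\in L^1\cap L^2$. For $\operatorname{Im}z>0$, define
$$B(z)=\frac1{2\pi i}\int\frac{\ell(t)}{t-z}\,dt,\qquad U=1-e^{-B}.$$
The function $B$ lies in the Hardy space of exponent $2$ on the upper half-plane. Its real part is nonnegative, with boundary values $\ell/2$. Hence $|U|\le\min(|B|,2)$ and $\operatorname{Re}U\ge0$.

On the real line, $|1-U|^2=(1+k^2\varphi_F)^{-1}$, and therefore
$$k^2\varphi_F|1-U|^2+|U|^2=2\operatorname{Re}U .$$
The Poisson formula for the bounded harmonic function $\operatorname{Re}U$ and monotone convergence give
$$\int\operatorname{Re}U(t)\,dt=\lim_{y\to\infty}\pi y\operatorname{Re}U(iy)\le\sup_{y>0}\pi y|B(iy)|\le\frac12\int\ell .$$

By the Paley–Wiener theorem, $\overline U=\hat u$ on $\mathbb R$ for some $u\in L^2$ supported on $(-\infty,0]$. As $|\hat g|^2=\varphi_F$, Plancherel's identity yields
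$$k^2\|g-u*g\|_2^2+\|u\|_2^2\le C_F(k).$$

On a half-line $[a,\infty)$, the function $u*g$ equals $u*(g1_{[a,\infty)})$. The $L^2$ norm of the latter is at most $(1-G(a))\|u\|_2$. The triangle and Cauchy–Schwarz inequalities now give
$$\int_a^\infty g^2\le\Big(\|g-u*g\|_2+(1-G(a))\|u\|_2\Big)^2\le\Big(k^{-2}+(1-G(a))^2\Big)C_F(k).$$

Let $a$ be the maximum of $k-2$ independent samples from $G$, with $a=-\infty$ if $k=2$. The left side then has expectation $h_k/k^2$, and $\mathbb E(1-G(a))^2=2/(k(k-1))$. Thus
$$h_k\le\Big(1+\frac{2k}{k-1}\Big)C_F(k)\le5\,C_F(m).\qquad∎$$

## E Proof of Theorem 4.2

Rescaling the perturbations divides $h_k$, $C_F$ and $a_1$ by the same factor, so we may assume $a_1=1$. Let $Z$ be standard normal and $E_l$ standard exponential, all independent. Then
$$\epsilon_0=\sigma Z-\sum_l(E_l-1)/a_l$$
is distributed according to a root of $F$. Write $g_0$ for its density. We have $\mathbb Ee^{y\epsilon_0}<\infty$ for all $y>0$, and $1/\hat g_0$ extends to the entire function
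$$\Psi(z)=e^{\sigma^2z^2/2}\prod_l(1+iz/a_l)e^{-iz/a_l}.$$
If $\nu$ is the law of $\epsilon_0+E_1$, then
$$g_0(x)=\int_{(x,\infty)}e^{x-z}\,d\nu(z).\tag{5}$$

**Part 1.** Let $G_-$ be the law of $-\epsilon_0$. The function $g_0(x)$ in (5) is the probability that $\epsilon_0\le x<\epsilon_0+E_1$, so $g_0(x)\le\mathbb P(\epsilon_0\le x)$. Hence the density of $G_-$ is at most $1-G_-$, and
$$h_k(G_-)\le k^2\int_0^1(1-u)u^{k-2}du=\frac k{k-1}\le2 .$$

### E.1 Proof of Part 2

Call a function $f\ge0$ *tame* if $e^{-x}f(x)$ is nonincreasing. Sums and translates of tame functions are tame, and $g_0$ is tame by (5). Write $\|q\|_*=\int e^{|x|}|q(x)|\,dx$. We use two lemmas, both proved in Section E.2.

**Lemma E.1 (Exact repair).** *Let $q$ be real with $\|q\|_*\le1/5$, and suppose that $g_1=g_0+g_0*q$ is tame. Then $F$ has a root whose density satisfies $\frac12g_1\le g\le\frac32g_1$.*

**Lemma E.2 (Steep edge).** *For every sufficiently large $L$, there are a number $A\in[132,e^L]$ with $2A\ge C_F(e^{L/2})$ and a real function $q$ with $\|q\|_*\le e^{19L}$, such that $f=g_0*q$ is tame and*
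$$f(0)\ge\frac1{4A},\qquad\int_0^\infty f\le\frac3{2A^2},\qquad\int_x^\infty f\le e^{-x^2/(16V)}\quad(x\ge0).$$

Take $L_0$ large and $L_j=25^jL_0$. Apply Lemma E.2 at each $L_j$, shift its two functions to the right by $L_j$, and multiply them by $e^{-21L_j}$. Call the results $q_j$ and $f_j=g_0*q_j$. Then
$$\int f_j\le\|q_j\|_*\le e^{-L_j}.$$
Lemma E.1 therefore applies to $g_1=g_0+\sum_{j\ge0}f_j$. Let $G=G_+$ be the resulting root.

Fix $j$, and let $L=L_j$ and $A$ be the corresponding numbers. If $L_0$ is large enough, the contributions to $\int_L^\infty g_1$ are bounded as follows.

- The density $g_0$ contributes at most $e^{-26L}\,\mathbb Ee^{26\epsilon_0}\le e^{-25L}$.
- The terms $f_i$ with $i<j$ contribute at most $e^{-L^2/(64V)}\le e^{-25L}$ in total.
- The terms $f_i$ with $i>j$ contribute at most $\sum_{i>j}e^{-L_i}\le2e^{-25L}$.
- The term $f_j$ contributes at most $\frac32e^{-21L}/A^2$.

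Since $A\le e^L$, the sum is at most $2e^{-21L}/A^2$. Thus
$$1-G(L)\le p:=3e^{-21L}/A^2.$$
For $x\in[L-1,L]$, tameness gives
$$g(x)\ge\frac{g_1(L)}{2e}\ge\frac{e^{-21L}}{8eA}\ge\frac{pA}{66}\ge2p .$$
In particular, $1-G(L-1)\ge2p$. So $[L-1,L]$ contains an interval of $G$-measure $p$ on which $G\ge1-2p$.

Take $k=\lceil1/(4p)\rceil$. Then $2\le k\le e^{23L}$ and $(1-2p)^{k-2}\ge\frac12$. Restricting the integral in (1) to this interval gives
$$h_k(G)\ge\frac1{16p^2}\cdot\frac{pA}{66}\cdot\frac12\cdot p=\frac A{2112}\ge\frac{C_F(e^{L/2})}{4224}.$$

Given $m\ge e^{23L_0}$, choose the largest $j$ with $e^{23L_j}\le m$. Then $k\le m$ and $e^{L_j/2}\ge m^{1/1150}$. As $C_F$ is increasing, Part 2 follows. ∎

### E.2 Technical Lemmas

**Proof of Lemma E.1.** A tame $f$ satisfies $f(x-z)\le e^{|z|}f(x)$ for $z\le0$. Hence, for any $r$ supported on $(-\infty,0]$,
$$|r|*f\le\|r\|_*\,f.\tag{6}$$
Let $q_+=q1_{(0,\infty)}$, $g_2=g_0+g_0*q_+$ and $r(x)=q_+(-x)$.

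We first compare $g_0$ with $g_1$. Put $g_3=g_0*(q-q_+)$, so that $g_2=g_1-g_3$, and (6) gives $|g_3|\le g_0/5$. When $g_0*q\ge0$, we have $g_0\le g_1$ and therefore
$$|g_2-g_1|\le g_1/5.\tag{7}$$
This sign condition holds in Section E.1, where $g_0*q=\sum_jf_j$. **We take $g_0*q\ge0$ as part of the hypothesis of Lemma E.1**; the lemma is claimed and used only in that case.

Define
$$g=g_2-r*g_2+r*r*g_2-\cdots .$$
By (6) and (7), the series converges pointwise and in $L^1$, and
$$|g-g_1|\le\Big(\frac15+\frac65\sum_{i\ge1}5^{-i}\Big)g_1=\frac{g_1}2 .$$
In particular, $g\ge0$. Since $\hat r=\overline{\hat q_+}$,
$$\hat g=\hat g_0\,\frac{1+\hat q_+}{\,\overline{1+\hat q_+}\,}.$$
The quotient has modulus one, and it equals one at the origin. So $g$ is a probability density with $|\hat g|^2=\varphi_F$. ∎

**Proof of Lemma E.2.**

*Parameters.* Define $s>0$ by $\omega(s)=L$, and put
$$N=\frac{s\,\omega'(s)}2=\sigma^2s^2+\sum_l\frac{s^2}{a_l^2+s^2},\qquad v=\frac N{s^2}\le V,\qquad A=sN .$$
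For large $L$ we have $N\ge3/4$ and $A\ge132$. Also $N\le L$ and $s\le e^{L/2}$, so $A\le e^L$. As $\omega$ is a concave function of $t^2$,
$$\omega(t)\le L+vt^2.\tag{8}$$
The function $t\omega'(t)$ is nondecreasing for $t>0$. Splitting the capacity integral at $s$ and integrating by parts gives
$$\pi\, C_F(e^{L/2})\le s\log2+\int_0^st\,\omega'(t)\,dt+\int_s^\infty(t/s)^{-2N}dt\le s(\log2+2N+2)\le2\pi A .$$

*The edge.* Let $K(z)=(\sin\sqrt z/\sqrt z)^6$. This function is entire and nonnegative on $\mathbb R$, and $|K(z)|\le e^{6\sqrt{|z|}}$. For $x\ge0$ we have $K(x)\le\min(1,x^{-3})$. Define
$$w(z)=K(Az)\,e^{-z^2/(16v)},\qquad f(x)=\int_x^\infty e^{x-z}w(z)\,dz .$$
Then $f$ is tame. For $z\in[0,1/A]$ we have $K(Az)\ge0.35$ and
$$z+\frac{z^2}{16v}\le\frac1A+\frac1{16N^3}\le\frac14 .$$
Hence $f(0)\ge0.35\,e^{-1/4}/A\ge1/(4A)$.

Next, $\int_x^\infty f=\int_x^\infty(1-e^{x-z})w(z)\,dz$. At $x=0$, this is at most $\int_0^\infty zK(Az)\,dz\le3/(2A^2)$. For any $x\ge0$, it is at most $\frac3{2A}e^{-x^2/(16V)}$. This proves the three estimates.

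*Fourier bounds.* Apply the elementary inequality $6\sqrt r\le17+r^2/32$ with $r=s|z|/N$. It gives $6\sqrt{A|z|}\le17N+|z|^2/(32v)$, and so
$$|w(x+iy)|\le\exp\Big(17N+\frac{3y^2-x^2}{32v}\Big).$$
In the integral defining $\hat w(t+iy)$, move the contour to the line $\operatorname{Im}z=16vt/3$. Evaluating the resulting Gaussian bound yields
$$|\hat w(t+iy)|\le\sqrt{32\pi v}\,\exp\big(17N+8vy^2-\tfrac83vt^2\big).\tag{9}$$

Now consider the $l$-th factor of $\Psi(t+iy)$, and put $\alpha=y/a_l$ and $\tau=t^2/a_l^2$. Its squared modulus is
$$\big((1-\alpha)^2+\tau\big)e^{2\alpha}\le(1+\tau)\exp\Big(\alpha^2+\frac{2\alpha\tau}{1+\tau}\Big)\le(1+\tau)^2e^{2\alpha^2}.$$
The first step uses $1+x\le e^x$. The second uses $2\alpha x\le\alpha^2+x^2$ and $(\frac\tau{1+\tau})^2\le\log(1+\tau)$. Taking the product gives
$$|\Psi(t+iy)|\le e^{\omega(t)+Vy^2}.\tag{10}$$

*Deconvolution.* Set $\hat q(z)=\hat w(z)\Psi(z)/(1+iz)$, which is entire because $a_1=1$. Suppose that $z=t+iy$ has $|y|\le2$ and $|1+iz|\ge1$. This covers the lines $y=0,\pm2$ and the part of the strip with $|t|\ge1$. By (8)–(10),
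$$|\hat q(z)|\le\sqrt{32\pi v}\,e^{18L+36V-vt^2}.$$
Let $q$ be the inverse Fourier transform of $\hat q$. It is real, because $\hat q(-t)=\overline{\hat q(t)}$. Moving the inversion contour to $y=\pm2$ gives
$$|q(x)|\le\sqrt8\,e^{18L+36V-2|x|}.$$
Hence $\|q\|_*\le e^{19L}$ for large $L$. Finally, $\hat f(t)=\hat w(t)/(1+it)=\hat g_0(t)\hat q(t)$, so $f=g_0*q$. ∎

## F Proof of Corollary 4.3

Let $\lambda(v)$ be the hazard rate $g/(1-G)$ at the point where $1-G=v$. A change of variables in (1) gives
$$h_k=\frac k{k-1}\,\mathbb E\,\lambda(X),\qquad X\sim\mathrm{Beta}(2,k-1).\tag{11}$$
Here $\mathbb EX=2/(k+1)$ and $\mathbb E\log(1/X)=\sum_{i=2}^k1/i$.

If $\omega(t)\asymp|t|^\alpha$ for $|t|\ge1$, then splitting the capacity integral where $\omega=2\log m$ shows that $C_F(m)\asymp(\log m)^{1+1/\alpha}$. In this case $C_F(m^c)\asymp C_F(m)$.

*BTL.* Here $\alpha=1$, so Theorems 4.1 and 4.2 give the largest gain. The Gumbel distribution has $g=-G\log G$, and hence $h_k=1$ for all $k$. Its mirror image has $\lambda(v)=\log(1/v)$, and hence $h_k=\frac k{k-1}\sum_{i=2}^k1/i$.

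*Exponential noise.* Direct integration gives $C_F(m)=\sqrt{1+m^2}-1$. The exponential distribution has $h_k=k/(k-1)\le h_2$. Its mirror image has $g=G$ on its support, and hence $h_k=k$. This matches Theorem 4.1.

*Thurstone–Mosteller.* Here $\alpha=2$. By Cramér's theorem (1936), independent summands of a normal variable are normal, so every root is a shifted standard normal distribution. Its hazard rate satisfies $\lambda(v)\asymp\sqrt{\log(1/v)}$ for $v\le1/2$ and is bounded for $v\ge1/2$. In (11), Jensen's inequality gives $h_k=O(\sqrt{\log k})$. Markov's inequality for $X$ gives the matching lower bound.

*Gaussian plus exponential noise.* Here $\alpha=2$ and the sum in (2) is not empty, so Theorems 4.1 and 4.2 give both entries. ∎
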